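# The Approximability of Mining Compressing Sequential Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam, Mörchen, Fradkin and Calders proposed to summarize a sequence database by the dictionary of gapped, interleaved patterns that minimizes total description length. We determine, up to constant factors, how much of the optimal compression under their encoding can be attained in polynomial time. If the best dictionary compresses a database by a factor $\rho$ relative to the singleton code, a deterministic polynomial-time algorithm finds a dictionary that compresses it by a factor $\Omega(\log\rho)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this guarantee is optimal, already for large fixed $\rho$. Under the same assumption, the best approximation ratio is $\Theta(\log\sigma/\log\log\sigma)$ for databases over $\sigma$ letters in which no letter makes up more than half of the events. The difficulty lies in producing the patterns: we also give a polynomial-time lossless compressor, which outputs no dictionary, that encodes the events of every database within a constant factor of the optimal description length.

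## 1 Introduction

Pattern mining by the Minimum Description Length (MDL) principle asks for the set of patterns that compresses the data best. For event sequences, the patterns have to tolerate gaps and interleaving. If one process emits $abc$ while another emits $de$, the log may read $adbec$, and neither pattern appears as a substring. Lam et al. [1] designed an encoding for this situation, with gaps charged by the Elias code. They called the minimization of its length the *Compressing Sequences Problem*.

They proposed two heuristics, SeqKrimp and GoKrimp, and a hardness reduction for the number of bits saved by a *single* pattern. That reduction does not limit how well the total length can be approximated. A hard single pattern may account for a tiny part of the length, and several easier patterns may replace it. The basic question was thus left open: when a highly compressing pattern set exists, how good a pattern set can be found?

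We answer this question for the encoding of [1]. Let $\mathrm{OPT}$ be the optimal length and $\rho^*$ the optimal compression ratio. Our contributions are the following.

1. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can guarantee a compression ratio above $O(\log R)$ on databases with $\rho^*\ge R$, for any large fixed $R$. Under that assumption, $\mathrm{OPT}$ has no constant-factor approximation (Theorem 1 and Corollary 1).

2. We give a polynomial-time algorithm that attains compression ratio $\Omega(\log\rho^*)$ on every database, with no bound on pattern length, gap size or support (Theorem 2). When no letter makes up more than half of the events, the two results place the approximation threshold over $\sigma$ letters at $\Theta(\log\sigma/\log\log\sigma)$.

3. We show that the events of every database can be losslessly compressed to $O(\mathrm{OPT})$ bits in polynomial time, if the output need not be a dictionary encoding (Theorem 3).

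These are worst-case results. We have not optimized constants or running times, and we report no experiments.

## 2 Related work

Earlier work falls into three groups: MDL-based miners, compression by contiguous strings, and the techniques that we borrow.

Krimp [2] established MDL-based mining for itemsets. For sequences it was followed by GoKrimp [1], SQS [3], Squish [4] and the probabilistic miner ISM [5]. Galbrun [6] surveys the area. These methods search heuristically. To our knowledge, no nontrivial approximation guarantee and no superconstant hardness factor were known for the total length in [1].

Contiguous patterns have a developed approximation theory, including macro schemes [7] and smallest grammars [8]. Recently, tokenisation was shown to admit no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ [9, 10, 11]. There the vocabulary has a hard size limit and its contents are free. Here every dictionary letter is paid for, and a pattern may be broken into arbitrary subsequences, so those reductions do not apply. Closest in spirit to Theorem 3 are Kosoy's efficient predictors [12], whose mistakes are bounded by other measures of repetitiveness.

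Our reduction uses parallel repetition for anchored games [14, 15]. It also borrows the number-on-the-forehead view of a shared input [16] and the idea of randomly sparsifying a hard instance [17]. Our mining algorithm combines greedy set cover [18] with the strip decomposition of Boolean matrices due to Lupanov and Nechiporuk [19, 20]. Our compressor adapts the specialist algorithm of Freund et al. [21].

## 3 Preliminaries

### 3.1 Sequences and occurrences

A database is a list of sequences. We number its events $x_1,\dots,x_N$ consecutively. The letters that occur form the alphabet $\Sigma$, of size $\sigma\ge2$. An *occurrence* $o$ is a nonempty increasing list of positions within one sequence. Its *word* is the string of letters at these positions.

Logarithms are binary, and all constants hidden by $O(\cdot)$ are absolute. We use the standard bound $\sum_{j\le k}\binom nj\le(en/k)^k$ for $0<k\le n$.

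### 3.2 Two known results

**Fact 1 (PCP theorem; see [13]).** There are $\varepsilon_0>0$ and a polynomial-time reduction from 3SAT to formulas with three literals per clause and five occurrences per variable, with the following property. Satisfiable formulas remain satisfiable. Unsatisfiable formulas are mapped to formulas in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

In a three-player game, a referee draws a triple of questions, and each player answers knowing only his own. A predicate of the questions and answers decides whether they win. The *value* is the best winning probability. In the *anchored* version, each question is independently replaced by $\bot$ with probability $1/2$, and the players win automatically if any question is replaced.

**Fact 2 ([14]; also [15, Corollary 7]).** For every $\varepsilon>0$ there are $\beta>0$ and $m_0$ such that the following holds. If a three-player game with one-bit answers has value at most $1-\varepsilon$, then for $m\ge m_0$ no strategy wins all of $m$ parallel copies of its anchored version with probability above $2^{-\beta m}$.

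## 4 Data Encoding Scheme

### 4.1 Description length

We restate the objective of [1]. The Elias code of $g\ge1$ has length $\gamma(g)=2\lfloor\log g\rfloor+1$. Let $\mathrm{gap}(o)$ be the sum of $\gamma$ over the differences between consecutive positions of $o$. We have $\sum_g2^{-\gamma(g)}=1$ and $\log(1+g)\le\gamma(g)\le3\log(1+g)$, and $\log(1+g)$ is subadditive. This gives two properties.

- **(G1)** Summed over the occurrences with a given length and first position, $\sum_o2^{-\mathrm{gap}(o)}\le1$.
- **(G2)** $|o|\le\mathrm{gap}(o)+1$, and every nonempty sublist $o'$ of $o$ has $\mathrm{gap}(o')\le3\,\mathrm{gap}(o)$.

An *encoding* is a partition of the events into occurrences. Its *dictionary* consists of the letters and the words of these occurrences. The *usage* $f(W)$ of a dictionary word is one plus its number of occurrences in the partition. For a letter, we also add its number of appearances inside longer dictionary words. With $F=\sum_Wf(W)$, the length of the encoding is
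$$L=\sum_Wf(W)\log\frac F{f(W)}+\sum_o\mathrm{gap}(o).$$
We omit unused longer words, since they only increase $L$. As in [1], letter names and sequence boundaries are not charged.

**Example 1.** Partition $adbecabc$ into $(1,3,5)$, $(6,7,8)$, $(2)$ and $(4)$. Then $f(abc)=3$, every letter has usage 2, and the gaps cost 8 bits.

### 4.2 An additive form of the length

In the encoding by singletons, $f_0(a)$ is one plus the number of events with letter $a$. The usages sum to $F_0=N+\sigma$, and we call the length $L_0$.

The *weight* of a letter is $\mathrm{wt}(a)=\log(F_0/f_0(a))$. Weights of words, of sets of letters and of sets of events are obtained by adding. If $H$ is the weight of all events, then $H\le L_0\le2H$.

A *tile* $T$ is a list of $K$ distinct occurrences of one word $W$, where $1\le K\le N$. The occurrences may overlap. Define
$$\mathrm{ptr}(T)=K\log\frac{F_0}K+\sum_{o\in T}(\mathrm{gap}(o)+1),\qquad \mathrm{cost}(T)=\mathrm{wt}(W)+\mathrm{ptr}(T).$$
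By (G2), $K|W|\le\mathrm{ptr}(T)$.

**Lemma 1.**

(a) *Given an encoding of length $L$, let $S$ be its set of singleton events, and group its other occurrences into tiles by word. Then*
$$\mathrm{wt}(\Sigma)+\mathrm{wt}(S)+\sum_T\mathrm{cost}(T)\le5L\qquad\text{and}\qquad\sigma\log F_0\le8L.$$

(b) *Conversely, if a set $S$ of singletons and the occurrences of some tiles partition the events, the resulting encoding has length $O(\mathrm{wt}(\Sigma)+\mathrm{wt}(S)+\sum_T\mathrm{cost}(T))$.*

*Proof.* (a) Let $G$ be the total gap cost. Every event begins an occurrence or ends a gap, so $F_0\le F+G$. Therefore
$$\sum_Wf(W)\log\frac{F_0}{f(W)}=L-G+F\log\frac{F_0}F\le L-G+G\log e\le2L.\tag{4.1}$$
All terms on the left are nonnegative. Since $f(a)\le f_0(a)$, the terms for letters sum to at least $\mathrm{wt}(\Sigma)+\mathrm{wt}(S)$ plus the weights of the longer words. For a word with $K$ occurrences, $K\log(F_0/K)$ exceeds its term by at most $K$. These numbers $K$ sum to at most $G$. The first expression is thus at most $2L+3G\le5L$.

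All letters but at most one have $1\le f(a)\le F_0/2$. By concavity, each of them contributes at least $\frac12\log F_0$ to (4.1). This gives the second inequality.

(b) Dissolving a tile with a one-letter word into singletons does not increase the stated expression. Neither does merging tiles with equal words. After these operations, let $W$ have $K_W$ occurrences, and put $P=\sum_WK_W\le N/2$. Then $F\le F_0+2P\le2F_0$.

Apply Gibbs' inequality with probabilities proportional to $f_0(a)$ for letters and $K_W$ for longer words. The codeword part of the length is at most
$$\sum_af(a)\,\mathrm{wt}(a)+\sum_{|W|\ge2}(K_W+1)\log\frac{F_0}{K_W}+F\log\Big(1+\frac P{F_0}\Big).$$
The last term is at most $3P$, and the claim follows. ∎

## 5 Problem Definition

**Definition 1 (Compressing Sequences Problem [1]).** Given a database, find an encoding of minimum length $\mathrm{OPT}$.

The *compression ratio* of an encoding is $L_0/L$, and $\rho^*=L_0/\mathrm{OPT}$. A database is *balanced* if no letter makes up more than half of its events.

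**Lemma 2.** *Every database has $\rho^*=O(\log N)$. A balanced database has $\rho^*\le10\log\sigma$.*

*Proof.* In an optimal encoding, $\mathrm{wt}(S)+(N-|S|)\le5\,\mathrm{OPT}$ by Lemma 1(a). Every weight is at most $\log F_0$, so $H\le5\,\mathrm{OPT}\log F_0$. In a balanced database every weight is at least 1, so $N\le5\,\mathrm{OPT}$. Finally, $L_0\le F_0\log\sigma\le2N\log\sigma$. ∎

## 6 Complexity Analysis

In this section $\sigma$ is an upper bound on the number of letters.

**Theorem 1.** *There are constants $c,C,\sigma_0>0$ and a randomized algorithm that, given a 3CNF formula $\varphi$ and an integer $\sigma\ge\sigma_0$, produces a database in time $|\varphi|^{O(\log^5\sigma)}$. With probability at least $0.9$, the database is balanced, has at most $\sigma$ letters, satisfies $\frac13N\log\sigma\le L_0\le2N\log\sigma$, and has*
$$\mathrm{OPT}\le CN\ \text{ if $\varphi$ is satisfiable},\qquad \mathrm{OPT}\ge\frac{cN\log\sigma}{\log\log\sigma}\ \text{ otherwise}.$$

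Each sequence of the database will record many rounds of a game whose players must cover its events exactly once. Their answers become dictionary words. The letters are arranged so that a long word can essentially be reused only among sequences that look the same to some player. A short encoding then yields a strategy that is too successful.

### 6.1 An exact covering game

Maps are applied to vectors coordinatewise.

**Lemma 3.** *There are constants $\delta\in(0,1)$ and $m_1$ with the following property. From $\varphi$ one can construct in polynomial time a set $V$ with $|V|\ge160$, maps $\pi_1,\dots,\pi_4:V\to[M]$ that each take all values equally often, and a map $t:V\to\{0,1\}$ of mean at least $3/4$, such that:*

(a) *If $\varphi$ is satisfiable, there are $a_i:[M]\to\{0,1\}$ with $\sum_ia_i(\pi_i(v))=t(v)$ for all $v\in V$.*

(b) *Otherwise, let $m\ge m_1$, let $A_i:[M]^m\to\mathbb Z_{\ge0}^m$ be arbitrary, and let $v\in V^m$ be uniform. The probability that $\sum_iA_i(\pi_i(v))$ and $t(v)$ differ in at most $\delta m$ coordinates is at most $2^{-\delta m}$.*

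*Proof.* Apply Fact 1. Using the standard gadget, replace each clause $u_1\vee u_2\vee u_3$ by the one-in-three constraints
$$(\neg u_1,y_1,y_2),\quad(y_2,u_2,y_3),\quad(y_3,y_4,\neg u_3)$$
with fresh variables $y_j$. They can all be satisfied exactly when the clause is true.

For each constraint, form 20 tests. A test consists of three questions and a target for the sum of the three answer bits. The tests are:

- the constraint itself, with target 1;
- $(0,0,0)$, with target 0;
- for each of its three variables $y$, the six orderings of $(y,\neg y,0)$, with target 1.

Suppose all 20 tests are passed. Then all players answer 0 to the question $0$, and any player's answer to $y$ is opposite to any other player's answer to $\neg y$. So on these variables all three follow the assignment given by player 1, and it satisfies the constraint. For unsatisfiable $\varphi$, the game that draws a uniform test therefore has value at most $1-\varepsilon_0/60$.

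Let $E$ be the set of pairs $e$ consisting of a test and a *mask*, a subset of $\{1,2,3\}$. For $i\le3$, the question $q_i(e)$ is $\bot$ if $i$ is in the mask, and the $i$th question of the test otherwise. The fourth question and the target are as follows.

| Mask | $q_4(e)$ | $t(e)$ |
|---|---|---|
| empty | $\bot$ | target of the test |
| full | $\bot$ | 0 |
| any other | $e$ | 1 |

The mean of $t$ is at least $3/4$.

We next make the questions uniform. All but at most seven fibres of the maps $q_i$ have bounded size. So the least common multiple $Z$ of the fibre sizes is polynomial in $|\varphi|$. Put $V=E\times[Z]^4$ and $t(e,z)=t(e)$, and identify $[M]$ with $E$. Let $\pi_i(e,z)$ be the $z_i$th element, counted cyclically, of the fibre of $q_i$ that contains $e$. Then $\pi_i$ is uniform, determines $q_i(e)$, and is determined by $q_i(e)$ and $z_i$.

For (a), players 1 to 3 follow a satisfying assignment, and everyone answers 0 to the questions $0$ and $\bot$. On question $e$, player 4 answers one minus the sum of the other answers.

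For (b), fix the $z$-components, so that each $A_i$ is a function of player $i$'s questions. Let $\beta$ come from Fact 2. Choose a constant $\tau\in(0,1/4)$ such that $\binom m{\lfloor2\tau m\rfloor}2^{-\beta(1-2\tau)m}\le2^{-\beta m/2}$. Let $B$ be the set of coordinates where the sum is wrong. Let $J$ be the set where player 4 receives $\bot$ and answers a nonzero number.

Given player 4's questions, $J$ is fixed, and the masks in $J$ are independently empty or full with probability $1/2$. A coordinate of $J$ with a full mask belongs to $B$. By Hoeffding's inequality,
$$\Pr\big[|J|\ge\tau m,\ |B|\le\tau m/4\big]\le e^{-\tau m/8}.$$

If instead $|J|<\tau m$ and $|B|\le\tau m/4$, truncate the answers of players 1 to 3 at 1. They win the anchored game in every coordinate outside $J\cup B$, hence outside some set of $\lfloor2\tau m\rfloor$ coordinates. For each such set, condition on its questions and apply Fact 2. By the union bound, this case has probability at most $2^{-\beta m/2}$. For large $m$, the claim follows with $\delta=\min(\tau/8,\beta/4)$. ∎

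### 6.2 The database

Put $h=\log\sigma$. All estimates below assume that $h$ exceeds an absolute constant. Choose a prime $w$ with $h\le w\le4h$, and set
$$m=w^3,\qquad b=w\lceil\log|V|\rceil,\qquad \ell=w^2mb,\qquad\Lambda=\frac{\ell}{4w}.$$

Fix four directions in the plane $\mathbb F_w^2$, numbered 1 to 4. A *line* means one of the $4w$ lines in these directions. A *row* $\omega$ assigns a vector $\omega_p\in V^m$ to each point $p$.

- The *view* of $\omega$ from a line of direction $i$ consists of $\pi_i(\omega_q)$ for the points $q$ on the line, and $\omega_q$ for all other points.
- The *context* $\mathrm{ctx}_p(\omega)$ consists of $p$, of $\pi_i(\omega_q)$ for each $i$ and each $q\ne p$ on the line of direction $i$ through $p$, and of $\omega_q$ for each $q$ on no line through $p$.

The view from any line through $p$ determines $\mathrm{ctx}_p$. For a uniform row, the view from a fixed line is uniform on $Q=M^{mw}|V|^{m(w^2-w)}$ values, and
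$$2^{2\Lambda}\le|V|^{m(w^2-4w)}\le Q\le2^{4\Lambda}.\tag{6.1}$$

Draw $n=wQ$ independent uniform rows. Each row $\omega$ gives one sequence. In a fixed order, for every point $p$ and every $k\in[m]$ with $t(\omega_p)_k=1$, write a *block* of $b$ events with the *labels*
$$(\mathrm{ctx}_p(\omega),k,j),\qquad j=1,\dots,b.$$
Labels within one sequence are distinct. Finally, give every label that appears an independent uniform letter in $[\sigma]$.

There are at most $\bar N=n\ell=|V|^{O(w^5)}$ events, which gives the running time.

Two rows are *related* if they have the same context at some point. In particular, a row is related to itself. A point $p$ is *exceptional* for two rows if they have the same context at $p$ but different views from every line through $p$.

**Lemma 4.** *Any two rows have at most 20 exceptional points.*

*Proof.* Let $B$ be the set of points with equal contexts, and let $\Delta=\{q:\omega_q\ne\omega'_q\}$. The definition of a context gives the following.

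$(*)$ If $p\in B$, $q\in\Delta$ and $p\ne q$, then $p$ and $q$ lie on a common line, and $\pi_i(\omega_q)=\pi_i(\omega'_q)$ for its direction $i$.

If $|\Delta|\le1$, no point outside $\Delta$ is exceptional. Otherwise fix distinct $q,q'\in\Delta$, and let $A$ be their affine span. By $(*)$, each point of $B\setminus A$ is the intersection of a line through $q$ with a different line through $q'$. There are at most 16 such points.

We may therefore assume $|B\cap A|\ge2$. By $(*)$, $A$ is then one of our lines, say of direction $i$, and $\pi_i$ agrees on the two rows at every point of $A$. If $\Delta\subseteq A$, the views from $A$ agree and no point of $A$ is exceptional. If some point of $\Delta$ lies outside $A$, its four lines meet $A$ in at most four points, and these include all of $B\cap A$. ∎

For occurrences $o,o'$ of equal length, let $d(o,o')$ be the number of indices at which their labels differ. Let $r(o,o')$ be 1 if their rows are related, and 0 otherwise.

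**Lemma 5.** *With probability at least $0.95$, all of the following hold.*

1. *$N\ge\bar N/2$.*
2. *Every letter occurs at most $15\bar N/\sqrt\sigma$ times.*
3. *For every line, $\sum_zn_z^2\le800w^2n$, where $n_z$ counts the sampled rows with view $z$.*
4. *Summed over all ordered pairs of occurrences with the same word,*
$$\sum_{o,o'}2^{\frac h2d(o,o')+\Lambda r(o,o')-\mathrm{gap}(o)-\mathrm{gap}(o')-|o|}\le300\bar N^2.$$

*Proof.* Item 1 fails with probability at most $e^{-n/8}$, by Hoeffding's inequality. Each other item fails with probability at most $0.01$, by Markov's inequality and the expectations below.

By (6.1), two independent rows are related with probability at most $w^22^{-2\Lambda}\le2^{-\Lambda}$. The expected number of related ordered pairs, including the diagonal, is therefore at most $2n^22^{-\Lambda}$.

For item 2, equal labels occur only in related rows. So the expected number of ordered pairs of events with equal letters is at most $\bar N^2/\sigma+2\ell n^22^{-\Lambda}\le2\bar N^2/\sigma$.

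For item 3, the expectation summed over all lines is at most $4w(n+n^2/Q)\le8w^2n$.

For item 4, fix the rows and two occurrences of equal length. Join their labels by an edge at each of the $d$ indices where they differ. This loopless multigraph has maximum degree at most 2, so it contains a forest with at least $d/2$ edges. The two words are therefore equal with probability at most $2^{-hd/2}$. Now sum over occurrences by (G1), and over lengths using the factor $2^{-|o|}$. Each pair of first positions contributes at most $2^{\Lambda r}$. The expectation is at most $\ell^2(n^2+2n^2)=3\bar N^2$. ∎

By items 1 and 2, the database is balanced and every letter has weight at least $h/3$. Hence $Nh/3\le L_0\le2Nh$.

### 6.3 Satisfiable formulas

**Lemma 6.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}=O(\bar N)$.*

*Proof.* For each row $\omega$ and each line, of direction $i$ say, collect the blocks $(p,k)$ with $p$ on the line and $a_i(\pi_i(\omega_p))_k=1$. If there are any, they form one occurrence. By Lemma 3(a), these occurrences partition the sequence.

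The word of such an occurrence is determined by the line and the view from it. So there are at most $4wQ$ words, each of length at most $\ell/w$. The letter usages sum to at most $\sigma+4Q\ell\le5\bar N/w$. The usages of the longer words sum to at most $8wn$.

By Gibbs' inequality we may charge $1+h$ bits per letter usage and $1+\log(4wQ)=O(\ell/w)$ bits per word usage. The total is $O(\bar N)$. A gap inside a block costs one bit. A gap between blocks costs at most $\gamma(\ell)=O(b)$ bits, because $\ell=w^5b$ and $b\ge w$. So the gaps also cost $O(\bar N)$. ∎

### 6.4 Unsatisfiable formulas

Put $\kappa=\delta/(200\log h)$. A *table* consists of a point $p$ and, for each of the four lines through $p$ and each of its $Q$ views, a list of subsets of $[m]$. For each line, the lists together may contain at most $w^2n$ sets, of total size at most $\kappa nm$.

A row $\omega$ selects four lists through its views. It *fits* the table if both of these conditions hold:

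- each of the four lists has at most $w^5$ sets;
- some sum of at most $10w^2$ indicator vectors of sets from these lists, with repetition allowed, differs from $t(\omega_p)$ in at most $\delta m$ coordinates.

**Lemma 7.** *If $\varphi$ is unsatisfiable, then with probability at least $0.99$ no table is fitted by $n/2$ or more of the sampled rows.*

*Proof.* Fix a table. There are at most $(4w^5+1)^{10w^2}$ ways to name the summands, each by a direction and a place in a list. Fix one naming, and read a place beyond the end of a list as the empty set. Condition on $\omega_q$ for all $q\ne p$. The summands of direction $i$ now add up to a function of $\pi_i(\omega_p)$, so Lemma 3(b) applies. Since $m=w^3$, a uniform row fits with probability at most
$$(4w^5+1)^{10w^2}2^{-\delta m}\le2^{-\delta m/2}.$$
The probability that at least $n/2$ rows fit is thus at most $2^{n-\delta mn/4}$.

We count the tables. For one line, the list lengths can be chosen in at most $2^{w^2n+Q}$ ways. Given the lengths, the contents are specified by a subset of $[w^2nm]$ of size at most $\kappa nm$. The number of these subsets is at most
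$$(ew^2/\kappa)^{\kappa nm}\le h^{3\kappa nm}=2^{3\delta nm/200}.$$
With four lines and $w^2$ choices of $p$, there are at most $2^{\delta nm/8}$ tables. A union bound completes the proof. ∎

**Lemma 8.** *There is an absolute constant $C_1$ such that, if the conclusions of Lemma 5 hold and some encoding has length $L\le\kappa h\bar N/C_1$, then at least $n/2$ rows fit one table.*

*Proof.* Put $\eta=\kappa/C_1$, so that $L\le\eta h\bar N$. Below, $W$ ranges over the dictionary words of length at least two, and $o$ over their occurrences in the encoding. Every letter has weight at least $h/3$, so Lemma 1(a) gives
$$|S|+\sum_W|W|=O(\eta\bar N).\tag{6.2}$$

*Step 1: choose representatives.* Let $T$ be the tile of $W$, with $K$ occurrences. Apply Jensen's inequality to its $K^2$ pairs in item 4 of Lemma 5:
$$\frac1K\sum_{o,o'\in T}\Big(\frac h2d(o,o')+\Lambda r(o,o')\Big)\le K\log\frac{300\bar N^2}{K^2}+2\sum_{o\in T}\mathrm{gap}(o)+K|W|.$$
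The right side is $O(\mathrm{ptr}(T))$, since $\bar N\le2F_0$. Choose as *representative* of $W$ an occurrence $o'\in T$ that minimizes the sum over $o$. Write $\hat o$ for the representative of the word of $o$. Summing over words and using Lemma 1(a), we obtain
$$\sum_od(o,\hat o)=O(\eta\bar N),\qquad\sum_or(o,\hat o)=O(\eta hwn).\tag{6.3}$$
For large $C_1$, the second sum is at most $w^2n$. Every representative contributes 1 to it, so there are at most $w^2n$ words.

Call an index of $o$ *faithful* if $o$ and $\hat o$ have the same label there, and the point of this label is not exceptional for their rows. By Lemma 4, $o$ has at most $d(o,\hat o)+20mb\,r(o,\hat o)$ unfaithful indices. By (6.3) and $h\le w$, there are $O(\eta\bar N)$ unfaithful indices in total.

*Step 2: choose a slice.* For a point $p$ and $j\in[b]$, the *slice* $(p,j)$ consists of the $j$th events of all blocks at $p$, in all rows. Fix a slice. Let $U_W$ be the set of $k\in[m]$ such that the representative of $W$ contains the $j$th event of block $(p,k)$ of its row.

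Call $o$ *active* if the rows of $o$ and $\hat o$ have the same view from some line through $p$. The *error* of a row $\omega$ is
$$\Big\|\,t(\omega_p)-\sum_{o\text{ active in }\omega}\mathbf 1_{U_{W(o)}}\Big\|_1,$$
where $W(o)$ is the word of $o$.

The ones of $t(\omega_p)$ correspond to the events of this row in the slice. The units in the sum correspond to the indices of active occurrences $o$ at which $\hat o$ lies in the slice. A unit from a faithful index corresponds to an event of $o$ in the slice, in the same coordinate $k$. Different units give different events, because the encoding is a partition. Conversely, if an event of the slice is at a faithful index of $o$, then $o$ is active, because $p$ is not exceptional.

These units and events therefore cancel in pairs. Only singleton events and unfaithful indices remain. Over all slices, each singleton contributes at most once and each unfaithful index at most twice.

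Hence the errors, summed over all rows and slices, total $O(\eta\bar N)$. By (6.2), so do the sizes $|U_W|$. There are $w^2b=\bar N/(nm)$ slices. For large $C_1$, some slice has both total error and $\sum_W|U_W|$ at most $\kappa nm$.

*Step 3: build the table.* Take this slice. For every word $W$ and every line through $p$, put $U_W$ in the list of the view of its representative's row. The result is a table. For an active occurrence in a row, its set $U_W$ belongs to one of the row's four lists. A row can therefore fail to fit only for one of three reasons.

- Its error exceeds $\delta m$. This concerns at most $\kappa n/\delta\le n/10$ rows.
- It has more than $10w^2$ active occurrences. Each has $r(o,\hat o)=1$, so this concerns at most $n/10$ rows.
- One of its lists has more than $w^5$ sets. Each line has at most $w^2n/w^5=Q/w^2$ such views. By Cauchy–Schwarz and item 3 of Lemma 5, this concerns at most $4\sqrt{800nQ}=4n\sqrt{800/w}\le n/10$ rows.

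So at least $7n/10$ rows fit. ∎

Theorem 1 follows from Lemmas 5 to 8, because $\bar N/2\le N\le\bar N$.

**Corollary 1.** *There are constants $c',C'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$:*

(a) *for every sufficiently large fixed $\sigma$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $c'\log\sigma/\log\log\sigma$ on balanced databases with at most $\sigma$ letters;*

(b) *for every sufficiently large fixed $R$, no polynomial-time algorithm finds an encoding of compression ratio at least $C'\log R$ on all databases with $\rho^*\ge R$.*

*Proof.* For fixed $\sigma$ the reduction takes polynomial time, which gives (a). For (b), take $\log\sigma=\lceil3CR\rceil$. Then $\rho^*\ge R$ in the satisfiable case, and $\rho^*=O(\log R)$ otherwise. ∎

Taking $\log\sigma=\lceil\log|\varphi|\rceil^a$ for a large constant $a$ also excludes the ratio $(\log N)^{1/5-\varepsilon}$ for every $\varepsilon>0$, unless NP has randomized quasi-polynomial-time algorithms.

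## 7 Algorithms

We first match Corollary 1.

**Theorem 2.** *A deterministic polynomial-time algorithm finds, for every database, an encoding of length $O(L_0/\log(2\rho^*))$. Its approximation ratio is $O(\log N/\log\log N)$ in general and $O(\log\sigma/\log\log\sigma)$ on balanced databases.*

The ratios follow from the length bound and Lemma 2. If $H<30\,\mathrm{OPT}$, the singleton encoding meets the bound. Otherwise there is a power of two $R\ge2$ with
$$\frac H{30\,\mathrm{OPT}}<R\le\frac H{15\,\mathrm{OPT}}.\tag{7.1}$$
We try all powers of two from 2 to $H$ and keep the shortest encoding found, including the singleton encoding. The analysis concerns the value in (7.1).

We describe arithmetic as exact. Letter weights and the numbers $\log(F_0/K)$ lie between $1/F_0$ and $\log F_0$, so working with $O(\log N)$ digits changes only constants.

For a tile with $K$ occurrences of $W$, put
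$$\mathrm{area}(T)=K\,\mathrm{wt}(W),\qquad\mathrm{price}(T)=\mathrm{cost}(T)+\mathrm{area}(T)/R.$$
Let $\mathrm{new}(T)$ be the weight of the events in $T$ that no earlier tile covers.

```
Algorithm 1  CoverAndSplit(R)
1: while the uncovered weight is at least 2H/R do
2:     choose a tile T by Lemma 10 (abandon this R if none is found)
3:     mark each newly covered event in one occurrence of T
4: split the marked part of every tile by Lemma 11
5: encode the uncovered events as singletons
```

### 7.1 Covering with overlapping tiles

A *candidate* is a word that has an occurrence of gap cost at most $\log F_0$. By (G1) and (G2), there are at most $NF_0(1+\log F_0)$ such occurrences. Depth-first search lists them in polynomial time. The next lemma shows that these words suffice.

**Lemma 9.** *There are tiles with candidate words and pairwise disjoint occurrences that have total price at most $2H/R$ and leave weight at most $H/R$ uncovered.*

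*Proof.* Take a tile of an optimal encoding, with $K$ occurrences. For each $j$, average the cost of the $j$th gap over the occurrences. Scan the word from the left. Cut it at any gap that would bring the sum of these averages in the current factor above $\log F_0$.

Each factor has average gap cost at most $\log F_0$, so it is a candidate. There are at most $\sum_o\mathrm{gap}(o)/(K\log F_0)$ cuts, and each adds at most $2K\log F_0$ to the cost. So the cost at most triples.

By Lemma 1(a) and (7.1), the resulting tiles cost at most $H/R$ in total, and the singletons weigh at most $H/R$. The total area is at most $H$. ∎

**Lemma 10.** *If the uncovered weight is $uH$ with $u\ge2/R$, a tile $T$ with $\mathrm{price}(T)\le16\,\mathrm{new}(T)/(uR)$ can be found in polynomial time.*

*Proof.* Put $\theta=uR/8$. The tiles of Lemma 9 contain uncovered weight at least $uH/2$. So one of them, $T^*$, has $\mathrm{new}(T^*)\ge2\theta\,\mathrm{price}(T^*)$.

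For every candidate $W$ and every $K\le N$, define for the occurrences of $W$
$$\mathrm{charge}(o)=\log(F_0/K)+\mathrm{gap}(o)+1+\mathrm{wt}(W)/R.$$
Start with an empty list. As long as possible, append an occurrence $o$ of $W$ that covers additional weight at least $\theta\,\mathrm{charge}(o)$. Additional weight minus $\theta\,\mathrm{gap}(o)$ is a sum over the positions and gaps of $o$. It can thus be maximized by dynamic programming, as in [1, Algorithm 2]. Each step covers a new event, so there are at most $N$ steps. Among all nonempty lists obtained, return one with the largest ratio of new weight to price.

Consider the list $T$ obtained for the word $W$ and the count $K$ of $T^*$, and let $k$ be its length. The charges of the occurrences of $T^*$ sum to at most $\mathrm{price}(T^*)$. The stopping rule therefore gives
$$\mathrm{new}(T)\ge\mathrm{new}(T^*)-\theta\,\mathrm{price}(T^*)\ge\theta\,\mathrm{price}(T^*)>0.$$
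Moreover, $k\log(K/k)\le K$ and $\mathrm{wt}(W)+K\le\mathrm{price}(T^*)$. Hence
$$\mathrm{price}(T)=\sum_{o\in T}\mathrm{charge}(o)+\mathrm{wt}(W)+k\log\frac Kk\le\frac{2\,\mathrm{new}(T)}\theta.\qquad∎$$

Let $T_1,T_2,\dots$ be the chosen tiles. Let $u_iH$ be the uncovered weight before $T_i$, so that its marked weight is $\mu_i=(u_i-u_{i+1})H$. For every step but the last, $(u_i-u_{i+1})/u_i\le\ln(u_i/u_{i+1})$ and $u_{i+1}\ge2/R$. Lemma 10 thus gives
$$\sum_i\mathrm{cost}(T_i)\le\frac{16H}R(1+\ln R),\qquad\mathrm{area}(T_i)\le\frac{16\mu_i}{u_i}.\tag{7.2}$$

At this stage we have explicit patterns of total cost $O(\mathrm{OPT}\log(2\rho^*))$. They do not yet form an encoding, because their occurrences may share events.

### 7.2 Removing the overlaps

View a tile as a matrix with one row per occurrence and one column per index of its word.

**Lemma 11.** *Suppose that the marked cells of a tile $T$ are distinct events of total weight $\mu>0$, and that $\mathrm{area}(T)\le\alpha\mu$. In polynomial time these events can be partitioned into singletons and tiles whose weights and costs, respectively, sum to*
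$$O\Big(\frac{\mu\log(2\alpha)}{\log R}+\sqrt R\,\mathrm{cost}(T)\Big).$$

*Proof.* Let $T$ have $K$ occurrences of $W$. Put $a=\lceil\alpha\rceil$ and $k=\lfloor\log R/(4\log(ea))\rfloor$. If $k=0$, use singletons only.

Otherwise $1/k=O(\log(2\alpha)/\log R)$. Put $B=ak$. A set of $B$ elements has at most $(ea)^k\le R^{1/4}$ subsets of size at most $k$. In particular, $B\le R^{1/4}$. Also, $K\,\mathrm{wt}(W)/B\le\mu/k$.

*Case 1: $K\ge B2^{|W|}$.* Group the rows by their sets of marked columns, and restrict each row to its marked cells. This gives at most $2^{|W|}$ tiles, whose words weigh at most $2^{|W|}\mathrm{wt}(W)\le\mu/k$ in total. By concavity, the group sizes $K_j$ satisfy
$$\sum_jK_j\log(F_0/K_j)\le K\log(F_0/K)+K|W|.$$
With (G2), the new values of $\mathrm{ptr}$ sum to at most $4\,\mathrm{ptr}(T)$.

*Case 2: $K<B2^{|W|}$.* Divide the rows into $\lceil K/B\rceil$ batches of at most $B$ rows. Within each batch and column, divide the marked rows into groups of size $k$ and at most one smaller group. For each set $A$ of rows that arises as a group, restrict these rows to the columns in which $A$ arises. This defines one tile for each $A$, and these tiles partition the marked cells.

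Each group in a column contributes one letter to a new word. The full groups contribute weight at most $\mu/k$. The smaller groups contribute at most $\lceil K/B\rceil\mathrm{wt}(W)\le\mu/k+\mathrm{wt}(W)$.

Each occurrence $o$ is divided into at most $R^{1/4}$ pieces. Each piece contributes at most $\log F_0+3\,\mathrm{gap}(o)+1$ to $\mathrm{ptr}$. In this case $\log F_0\le\log(F_0/K)+|W|+\log B$. The new values of $\mathrm{ptr}$ therefore sum to at most $R^{1/4}(4+\log B)\,\mathrm{ptr}(T)=O(\sqrt R\,\mathrm{ptr}(T))$. ∎

*Proof of Theorem 2.* Apply Lemma 11 to each $T_i$ with $\alpha=16/u_i$. We have
$$\sum_i\mu_i\log\frac{32}{u_i}\le H\int_0^1\log\frac{32}u\,du=O(H).$$
The uncovered events and the alphabet weigh $O(H/R)$. By (7.2) and Lemma 1(b), the encoding has length
$$O\Big(\frac H{\log R}+\frac{H\log R}{\sqrt R}+\frac HR\Big)=O\Big(\frac H{\log R}\Big).$$
Since $R\ge\max(2,\rho^*/60)$, the theorem follows. ∎

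### 7.3 Compressing without a dictionary

The barrier of Section 6 disappears if only a short description is required.

**Theorem 3.** *There is a lossless compressor, with deterministic polynomial-time encoding and decoding, that represents the event string $x_1\cdots x_N$ of every database in $O(\mathrm{OPT})$ bits.*

As in $\mathrm{OPT}$ itself, letter names and sequence boundaries are not charged.

Consider pairs $(s,t)$ with $1\le s<t\le N$, under the metric
$$\log(1+|s-s'|)+\log(1+|t-t'|).$$
A *walk* is a list of pairs in which consecutive pairs differ. Its *length* is the sum of the distances between consecutive pairs, and its *targets* are their second coordinates. A walk is *correct* if $x_s=x_t$ for all its pairs.

**Lemma 12.** *There is a correct walk, possibly empty, of length $O(\mathrm{OPT})$ and with $O(\mathrm{OPT})$ targets, such that the remaining events have total weight $O(\mathrm{OPT})$.*

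*Proof.* Take a tile $T$ of an optimal encoding, with $K\ge2$ occurrences of $W$. Place a marker at the start of each occurrence. Advance the markers one at a time, moving all of them to index $j$ before moving any to index $j+1$. Markers never coincide, but they may overtake each other. We follow the $K-1$ pairs of neighbouring markers.

Suppose a marker moves from $y$ to $y'=y+g$. If it passes no other marker, replace $y$ by $y'$ in its pairs. Otherwise let $b$ and $c$ be the first and last markers passed, $a$ the marker before $y$, and $d$ the marker after $y'$. Match old pairs to new pairs by
$$(a,y)\to(a,b),\qquad(y,b)\to(c,y'),\qquad(c,d)\to(y',d),$$
omitting a rule if $a$ or $d$ does not exist. In both situations at most three pairs change, and each coordinate moves by at most $g$.

This produces $K-1$ tracks of total length at most $6\sum_o\mathrm{gap}(o)$. Keep only the moments at which all markers are at the same index. The tracks become correct and do not get longer. Their targets are all events of $T$ except the leftmost one for each index. These exceptions weigh $\mathrm{wt}(W)$.

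Let $s_1<\dots<s_K$ be the starting positions. Join the initial pairs $(s_i,s_{i+1})$ in order. By concavity, this path has length at most
$$2\sum_i\log(1+s_{i+1}-s_i)\le2K\log(2F_0/K).$$
Follow the path and traverse each track forward and back. The result is a correct walk of length $O(\mathrm{ptr}(T))$.

Concatenate these walks over all such tiles, deleting immediate repetitions. A jump to the next tile costs at most $2\log N\le2\,\mathrm{ptr}(T)$. A tile with one occurrence leaves weight $\mathrm{wt}(W)$ outside the targets. Lemma 1(a) now gives all three bounds. ∎

*Proof of Theorem 3.* First send $\sigma$ and the numbers $f_0(a)$ by Elias codes. By Lemma 1(a) this takes $O(\mathrm{OPT})$ bits. Put $p_0(a)=f_0(a)/F_0$.

An *expert* is any nonempty walk of length at most $\log F_0$, correct or not. Summed over all nonzero steps,
$$\sum2^{-4\,\mathrm{distance}}\le\Big(\sum_{z\in\mathbb Z}(1+|z|)^{-4}\Big)^2-1<\frac12.$$
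So the number $X$ of experts is at most $2N^2F_0^4$, and both encoder and decoder can list them. Give each expert an initial *stake* $1/X$.

At time $t$, an expert is *awake* if it contains a pair $(s,t)$. It then votes for $x_s$, using its first such pair. Let $A$ be the total awake stake and $A_a$ the stake voting for $a$. Encode $x_t$ arithmetically with the distribution
$$p_t(a)=\frac{p_0(a)+A_a}{1+A}.$$
Then set the stakes of wrong voters to zero. Divide the stakes of right voters by $p_t(x_t)$, and round down to a multiple of $1/(XF_0)$.

The total stake changes by at most
$$\frac{A_{x_t}}{p_t(x_t)}-A=1-\frac{p_0(x_t)}{p_t(x_t)}.\tag{7.3}$$
It therefore never exceeds $1+N\le F_0$. All stakes and probabilities are rationals with $O(\log N)$ bits, so exact arithmetic coding takes polynomial time. It uses $\sum_t\log(1/p_t(x_t))+O(1)$ bits. We bound this sum separately on the set $Y$ of targets from Lemma 12 and on its complement.

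A correct expert never loses stake. Each rounding retains a factor of at least $1-1/F_0$, and $(1-1/F_0)^N\ge1/F_0$. Its final stake is at most $F_0$, so over its targets
$$\sum_t\log\frac1{p_t(x_t)}\le\log(XF_0^2)=O(\log F_0).$$
Cut the walk of Lemma 12 greedily into $O(1+\mathrm{OPT}/\log F_0)$ correct experts, dropping the steps between them. Every position of $Y$ is a target of one of them. So $Y$ costs $O(\mathrm{OPT}+\log F_0)=O(\mathrm{OPT})$ bits.

The total stake starts at 1 and stays nonnegative, so the quantities (7.3) sum to at least $-1$. Each of them is at most 1. Using $\ln z\le z-1$, we get
$$\sum_{t\notin Y}\ln\frac{p_0(x_t)}{p_t(x_t)}\le\sum_{t\notin Y}\Big(\frac{p_0(x_t)}{p_t(x_t)}-1\Big)\le1+|Y|.$$
The events outside $Y$ thus cost at most their weight plus $(1+|Y|)\log e$ bits. By Lemma 12 this is $O(\mathrm{OPT})$. ∎

## 8 Conclusions and future work

For the encoding of [1], polynomial time suffices to attain the logarithm of the optimal compression ratio, up to a constant factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no better order of guarantee is possible.

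The proofs also locate the loss. Patterns whose occurrences may share events can be found at cost $O(\mathrm{OPT}\log(2\rho^*))$, by (7.2). A code that names no patterns reaches $O(\mathrm{OPT})$. The much larger factor $\rho^*/\log\rho^*$ comes from requiring that every event belong to exactly one occurrence. This is a reason to design MDL encodings that allow occurrences to share events.

Three questions remain open. As a function of $N$ alone, our bounds leave a gap between the conditional hardness factor $(\log N)^{1/5-\varepsilon}$ and the ratio $O(\log N/\log\log N)$. The reduction is randomized, and a deterministic one would give the threshold under $\mathrm{P}\ne\mathrm{NP}$. Finally, we do not know whether the constant in Theorem 3 can be brought arbitrarily close to 1.
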